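# The Price of Shuffling for Variance Reduction in Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** With independent samples, variance reduction solves a strongly monotone game with $n$ samples and condition number $\kappa$ using $\tilde O(n+\sqrt n\,\kappa)$ gradients. We ask whether shuffling the data can achieve the same rate, and show that it cannot. Under the standard mean-square Lipschitz assumption, every method that visits each sample once per pass needs $\Omega(n^{3/4}\kappa\ln(1/\epsilon))$ visits, however it chooses the order. A method that combines variance reduction with extrapolation attains this bound under random reshuffling. When each sample is itself monotone, the same method recovers the optimal $\sqrt n\,\kappa$ dependence.

## 1 Introduction

Stochastic training methods are usually analyzed with independently drawn samples. They are usually implemented by *shuffling* the dataset and reading it in complete passes. For stochastic gradient descent this difference is often harmless or even beneficial (Mishchenko et al., 2020).

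For games, the best guarantees come from variance reduction. With independent samples, it lowers the cost of solving a strongly monotone game from the $\tilde O(n\kappa)$ gradients of full-batch extragradient to $\tilde O(n+\sqrt n\,\kappa)$ (Palaniappan and Bach, 2016; Alacaoglu and Malitsky, 2022). This is optimal (Han et al., 2024).

The known guarantees under shuffling are much weaker. The best one that we know for a variance reduced method is $\tilde O(n\kappa^2)$ (Medyakov et al., 2025), which does not even match the full batch. This leaves open whether the gap comes from the analysis, from the algorithms, or from shuffling itself.

We determine the complexity of shuffling under the assumptions used for independent sampling. Our contributions are:

1. We prove that every shuffling method needs $\Omega(n^{3/4}\kappa\ln(1/\epsilon))$ sample visits (§2.2). To our knowledge, this is the first polynomial advantage of sampling with replacement in finite-sum optimization that holds against all algorithms.
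2. We give a method, SVRX, that attains this bound under random reshuffling (Alg. 1 and §3.2).
3. We show that the price of shuffling disappears when the individual samples are monotone (§3.2).
4. We show that a single random permutation, reused in every pass, attains the $n^{3/4}$ bound up to logarithms (§3.3).

| Sampling | Result | Monotone samples | Complexity |
|---|---|---|---|
| Full batch | Tseng (1995) | not needed | $n\kappa$ |
| Independent | Alacaoglu and Malitsky (2022) | not needed | $n+\sqrt n\,\kappa$ |
| Shuffling | Medyakov et al. (2025) | assumed | $n\kappa^2$ |
| Any shuffling | **Thm. 1, lower bound** | not assumed | $n^{3/4}\kappa$ |
| Reshuffling, or one shuffle | **Thms. 2 and 3** | not needed | $n+n^{3/4}\kappa$ |
| Reshuffling | **Thm. 2** | assumed | $n+\sqrt n\,\kappa$ |

*Table 1: Sample visits needed for strongly monotone games. Logarithmic factors are omitted.*

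**Algorithm 1: SVRX (shuffled variance reduction with extrapolated snapshots).**

**Input:** $\omega_0$, Lipschitz constant $L$, epoch length $m$. Set $\omega_{-1}=\omega_0$, $\eta=\frac1{L\sqrt m}$ and $\gamma=\frac{200L}{\sqrt m}$.

For $k=0,1,\dots$:

1. **Extrapolation:** set $w_k=2\omega_k-\omega_{k-1}$.
2. **Snapshot:** compute $F(w_k)$ with one pass.
3. **Epoch:** let $i_0,\dots,i_{m-1}$ be the first entries of a fresh uniform permutation. Starting from $z_0=w_k$, compute for $t=0,\dots,m-1$
$$d_t=F_{i_t}(z_t)-F_{i_t}(w_k)+F(w_k),\qquad z_{t+1}=P_\Omega\Big(\frac{z_t-\eta d_t+\eta\gamma\,\omega_k}{1+\eta\gamma}\Big).$$
4. **Update:** set $\omega_{k+1}=z_m$.

## 2 Finite-Sum Games and Shuffling

### 2.1 Variational inequality formulation

Two players control $\theta$ and $\varphi$, and sample $i$ gives them losses $\mathcal L_i^\theta$ and $\mathcal L_i^\varphi$. With $\omega=(\theta,\varphi)\in\mathbb R^d$, let
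$$F_i(\omega)=\big(\nabla_\theta\mathcal L^\theta_i(\omega),\nabla_\varphi\mathcal L^\varphi_i(\omega)\big),\qquad F=\frac1n\sum_{i=1}^nF_i .$$
Let $\Omega$ be a nonempty closed convex set, with Euclidean projection $P_\Omega$. We seek $\omega^*\in\Omega$ such that
$$\langle F(\omega^*),\omega-\omega^*\rangle\ge0\quad\text{for all }\omega\in\Omega. \tag{VI}$$
Our upper bounds apply to arbitrary operators $F_i:\mathbb R^d\to\mathbb R^d$. Throughout, $n\ge4$.

**Assumption 1.** There are $L\ge\mu>0$ such that, for all $\omega,\omega'\in\mathbb R^d$,
$$\langle F(\omega)-F(\omega'),\omega-\omega'\rangle\ge\mu\|\omega-\omega'\|^2,\qquad \frac1n\sum_{i=1}^n\|F_i(\omega)-F_i(\omega')\|^2\le L^2\|\omega-\omega'\|^2 .$$

We write $\kappa=L/\mu$. A random point $\hat\omega$ is *$\epsilon$-accurate* if $\mathbb E\|\hat\omega-\omega^*\|^2\le\epsilon\|\omega_0-\omega^*\|^2$.

Assumption 1 suffices for the optimal rate with independent samples. It asks for monotonicity only of the average. This covers row and column sampling in matrix games and temporal-difference operators, whose individual terms are generally not monotone. We also consider the following stronger setting.

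**Assumption 2.** Each $F_i$ is monotone: $\langle F_i(\omega)-F_i(\omega'),\omega-\omega'\rangle\ge0$ for all $\omega,\omega'$.

**Definition 1.** A *shuffling method* proceeds in passes. A pass visits each sample exactly once and costs $n$ visits. While visiting $i$, the method may query $F_i$ at any number of adaptively chosen points. The order, the queries and the output may depend arbitrarily on past answers and on internal randomness.

This includes random reshuffling, shuffling once, cyclic and flip-flop orders, and learned orders. Passes must be completed, since reshuffling after every sample is the same as independent sampling.

### 2.2 Shuffling slows down variance reduction

**Theorem 1 (The price of shuffling).** *Let $\kappa\ge2$, $N,Q\ge1$ and $\omega_0=0$. For every shuffling method that uses at most $N$ passes and $Q$ queries, there is an unconstrained quadratic two-player game satisfying Assumption 1, with $\omega^*\neq0$, on which its output obeys*
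$$\mathbb E\|\hat\omega-\omega^*\|^2\ \ge\ \frac14\exp\Big(-\frac{24\,sN}{\kappa}\Big)\|\omega_0-\omega^*\|^2,\qquad s=n^{1/4}.$$
*The same bound holds with $s=n^{1/2}$ for a game that also satisfies Assumption 2.*

The number $Q$ affects only the dimension of the game, which is polynomial in $n$, $N$ and $Q$.

*Proof sketch.* Complete proofs are in Appendix B. The average game is a chain of skew-symmetric links of strength $\ell$. An accurate solution requires discovering about $(\ell/\mu)\ln(1/\epsilon)$ of them. We build the chain from gadgets with three links.

- Sample $i$ *writes* a vector $a_i\in\mathbb R^n$.
- Any sample other than $i$ *carries* $a_i$ to the next layer.
- Sample $j$ *reads* that layer with a vector $b_j$, where $\langle a_i,b_j\rangle=0$ for $i\ne j$.

To cross a gadget, a method must visit some sample, leave it, and return to it. This is impossible within one pass.

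It remains to make the links strong. Let $u=\mathbf 1/\sqrt n$, let $e_i$ be the standard basis vectors, and set
$$\Lambda=uu^\top+\rho(I-uu^\top),\qquad a_i=\sqrt n\,\Lambda e_i,\qquad b_i=\sqrt n\,\Lambda^{-1}e_i. \tag{1}$$
Both families have mean $u$. Writing has root-mean-square norm about $\rho\sqrt n$, and reading has root-mean-square norm $1/\rho$. These balance at $\rho=n^{-1/4}$, which allows $\ell\approx L/n^{1/4}$. ∎

Independent sampling escapes this obstruction because it repeats an index about every $\sqrt n$ draws.

## 3 Optimal Variance Reduction with Shuffled Data

### 3.1 Variance reduced estimates without replacement

The direction $d_t$ in Alg. 1 is the SVRG estimate of Johnson and Zhang (2013). Without replacement it is biased, because $i_t$ is drawn only from the unused samples. The bias is at most $L\sqrt{2t/n}\,\|z_t-w_k\|$ for $t\le n/2$ (Lemma 1).

An epoch of length $m$ needs regularization $\gamma\approx L/\sqrt m$ to control the variance. The same regularization controls the bias as long as $m\lesssim\sqrt n$. The epoch then reduces, by a constant factor, the distance to the proximal point of $\omega_k$.

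### 3.2 SVRX: extrapolating the snapshot

If the snapshot were placed at $\omega_k$, the error of an epoch would be proportional to the proximal step. In a game with slow rotations, such an error can outweigh the progress of the step. We place the snapshot at $2\omega_k-\omega_{k-1}$ instead. The error is then controlled by the *change* between consecutive steps, which the proximal iteration dissipates. No unbiased estimate is needed.

**Theorem 2.** *Under Assumption 1, run Alg. 1 in one of the following settings:*

- *(a) $m=\lfloor\sqrt n\rfloor$;*
- *(b) Assumption 2 holds and $m=\lfloor n/2\rfloor$;*
- *(c) every $F_i$ is $L$-Lipschitz and $m=\lfloor\min\{n^{2/3},n/2\}\rfloor$;*
- *(d) the indices are instead independent and uniform, and $m=n$.*

*Then, with $\alpha=\min\{1,\sqrt m/(200\kappa)\}$,*
$$\mathbb E\|\omega_k-\omega^*\|^2\le\frac54\Big(1+\frac{200\kappa}{\sqrt m}\Big)^2(1+\alpha)^{-k}\|\omega_0-\omega^*\|^2 .$$
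*In particular, for $\epsilon\le1/2$, an $\epsilon$-accurate point is reached in $O\big((1+\kappa/\sqrt m)\ln(\kappa/\epsilon)\big)$ iterations.*

An iteration costs at most $2n$ visits, including the unused part of the second pass. The method makes at most two queries per visit, stores a constant number of vectors, and does not need to know $\mu$.

Theorems 1 and 2 together give the optimal complexity.

**Corollary 1.** *Let $\epsilon\le1/(8\kappa)$. The optimal number of visits with which a shuffling method reaches an $\epsilon$-accurate point is*

- *$\Theta(n^{3/4}\kappa\ln(1/\epsilon))$ under Assumption 1, when $\kappa\ge2n^{1/4}$;*
- *$\Theta(\sqrt n\,\kappa\ln(1/\epsilon))$ under Assumptions 1 and 2, when $\kappa\ge2\sqrt n$.*

Setting (d) recovers the known rate for independent samples. Hence, under Assumption 1 with $\kappa\ge2\sqrt n$, the best shuffling method is slower than independent sampling by a factor of order $n^{1/4}$.

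The same exponents appear without strong monotonicity.

**Corollary 2.** *Let $\Omega=\mathbb R^d$, let Assumption 1 hold with $\mu=0$, and suppose $F$ has a zero within a known distance $R$ of $\omega_0$. To guarantee $\mathbb E\|F(\hat\omega)\|^2\le\tau^2$, where $\tau\le LR/(80s)$, a shuffling method needs $\Omega(LR/(s\tau))$ passes, and $O\big(\frac{LR}{s\tau}\ln\frac{LR}{\tau}\big)$ passes suffice. Here $s=n^{1/4}$ in general and $s=n^{1/2}$ under Assumption 2.*

### 3.3 Shuffling only once

When the permutation is reused, the iterates become correlated with the samples that they are about to see. We remove this correlation by computing each proximal point accurately and rounding it to a randomly shifted grid.

**Theorem 3.** *Let Assumption 1 hold, and let $\mu$, $L$, a bound $R\ge\|\omega_0-\omega^*\|$, and $\epsilon,\beta\in(0,1/2]$ be given. There is a method that uses the same uniformly random permutation in all passes, makes at most two queries per visit, and stops after*
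$$O\Big(\big(1+\kappa n^{-1/4}\big)\ln^{9/4}\frac{d\kappa}{\epsilon\beta}\Big)$$
*passes. With probability at least $1-\beta$, its output satisfies $\|\hat\omega-\omega^*\|^2\le\epsilon R^2$.*

## 4 Related work

Palaniappan and Bach (2016) extended SVRG to monotone operators and accelerated it with an outer proximal loop. Chavdarova et al. (2019) combined SVRG estimates with an extrapolation step for games. Carmon et al. (2019) and Alacaoglu and Malitsky (2022) obtained the $\sqrt n$ dependence with methods of this kind. These analyses use independent samples.

For games, Das et al. (2022), Emmanouilidis et al. (2024) and Chae et al. (2024) study shuffling without variance reduction. The closest work is Medyakov et al. (2025), who analyze shuffled extragradient with variance reduction for Lipschitz, strongly monotone samples. Theorem 2(b) improves their reshuffling bound under weaker assumptions. For minimization, shuffled SVRG is studied by Shamir (2016) and Malinovsky et al. (2023). The negative results of Safran and Shamir (2020) and De Sa (2020) concern particular stochastic gradient iterations.

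Our proofs use several existing ideas. Skew-symmetric chains are standard in saddle-point lower bounds (Zhang et al., 2022; Han et al., 2024). The $\sqrt n$ case of Theorem 1 is a version, for our model, of the bound of Han et al. The passage from subspace arguments to arbitrary algorithms is in the spirit of Chewi et al. (2023). The new part of the lower bound is the gadget (1), which forces a repeated visit.

SVRX is an inexact proximal point method (Rockafellar, 1976). Extrapolated warm starts appear in Catalyst (Lin et al., 2018), and reflected points in Malitsky (2015). Potentials based on residuals are used in last-iterate analyses (Cai et al., 2022). Reusing randomness after perturbing or rounding an accurate answer goes back to Saks and Zhou (1999), and was applied to variance reduction by Jin et al. (2025).

## 5 Discussion

Under the assumptions that give $\sqrt n\,\kappa$ with independent samples, the optimal complexity of shuffling is $n^{3/4}\kappa$. No choice of order improves on random reshuffling by more than a constant factor in the regime of Corollary 1. Monotonicity of the individual samples removes the loss.

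Our hard samples have individual Lipschitz constants of order $\sqrt n\,L$, as Assumption 1 permits. When every sample is $L$-Lipschitz but not necessarily monotone, Theorem 2(c) gives $\tilde O(n+n^{2/3}\kappa)$, and we do not know whether this is optimal. We also leave open whether one shuffle suffices for the $\sqrt n$ rate under Assumption 2, and whether a separation holds when each $F_i$ is the gradient of a single function.

## References

- A. Alacaoglu and Y. Malitsky. Stochastic variance reduction for variational inequality methods. *COLT*, 2022.
- Y. Cai, A. Oikonomou, and W. Zheng. Finite-time last-iterate convergence for learning in multi-player games. *NeurIPS*, 2022.
- Y. Carmon, Y. Jin, A. Sidford, and K. Tian. Variance reduction for matrix games. *NeurIPS*, 2019.
- J. Chae, C. Yun, and D. Kim. Stochastic extragradient with flip-flop shuffling & anchoring: Provable improvements. *NeurIPS*, 2024.
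- T. Chavdarova, G. Gidel, F. Fleuret, and S. Lacoste-Julien. Reducing noise in GAN training with variance reduced extragradient. *NeurIPS*, 2019.
- S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. *FOCS*, 2023.
- A. Das, B. Schölkopf, and M. Muehlebach. Sampling without replacement leads to faster rates in finite-sum minimax optimization. *NeurIPS*, 2022.
- C. De Sa. Random reshuffling is not always better. *NeurIPS*, 2020.
- K. Emmanouilidis, R. Vidal, and N. Loizou. Stochastic extragradient with random reshuffling: Improved convergence for variational inequalities. *AISTATS*, 2024.
- Y. Han, G. Xie, and Z. Zhang. Lower complexity bounds of finite-sum optimization problems: The results and construction. *JMLR*, 2024.
- Y. Jin, I. Karmarkar, A. Sidford, and J. Wang. Reusing samples in variance reduction. arXiv preprint, 2025.
- R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NIPS*, 2013.
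- H. Lin, J. Mairal, and Z. Harchaoui. Catalyst acceleration for first-order convex optimization: From theory to practice. *JMLR*, 2018.
- G. Malinovsky, A. Sailanbayev, and P. Richtárik. Random reshuffling with variance reduction: New analysis and better rates. *UAI*, 2023.
- Y. Malitsky. Projected reflected gradient methods for monotone variational inequalities. *SIAM J. Optim.*, 2015.
- D. Medyakov, G. Molodtsov, G. Evseev, E. Petrov, and A. Beznosikov. Shuffling heuristic in variational inequalities: Establishing new convergence guarantees. arXiv:2509.04133, 2025.
- K. Mishchenko, A. Khaled, and P. Richtárik. Random reshuffling: Simple analysis with vast improvements. *NeurIPS*, 2020.
- B. Palaniappan and F. Bach. Stochastic variance reduction methods for saddle-point problems. *NIPS*, 2016.
- R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.*, 1976.
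- I. Safran and O. Shamir. How good is SGD with random shuffling? *COLT*, 2020.
- M. Saks and S. Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *JCSS*, 1999.
- O. Shamir. Without-replacement sampling for stochastic gradient methods. *NIPS*, 2016.
- P. Tseng. On linear convergence of iterative methods for the variational inequality problem. *J. Comput. Appl. Math.*, 1995.
- J. Zhang, M. Hong, and S. Zhang. On lower iteration complexity bounds for the convex concave saddle point problems. *Math. Program.*, 2022.

## A Definitions and Lemmas

### A.1 Sampling without replacement

**Lemma 1.** *Let $y_1,\dots,y_n$ have mean $\bar y$ and satisfy $\frac1n\sum_i\|y_i\|^2\le\sigma^2$. Remove a set $I$ of $t\le n/2$ indices, and let $\tilde y$ be the mean of the remaining vectors.*

1. *The mean of $\|y_i\|^2$ over $i\notin I$ is at most $2\sigma^2$.*
2. *$\|\tilde y-\bar y\|^2\le2t\sigma^2/n$.*
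3. *If $\|y_i\|\le\sigma$ for all $i$, then $\|\tilde y-\bar y\|\le2t\sigma/n$.*
4. *If the $y_i$ are fixed and $I$ is uniformly random, then $\mathbb E\|\tilde y-\bar y\|^2\le2\sigma^2/n$.*

*Proof.* Part 1 follows from $n-t\ge n/2$. Write $\tilde y-\bar y=\sum_ic_iy_i$ with $c_i=\frac{\mathbf 1[i\notin I]}{n-t}-\frac1n$. Then
$$\sum_ic_i^2=\frac{t}{n(n-t)},\qquad\sum_i|c_i|=\frac{2t}n .$$
The Cauchy–Schwarz and triangle inequalities give parts 2 and 3. In part 4, the variance of the mean of $n-t$ draws without replacement is
$$\frac{t}{(n-t)(n-1)}\cdot\frac1n\sum_i\|y_i-\bar y\|^2\le\frac{\sigma^2}{n-1}.\qquad∎$$

### A.2 Proximal points

Let $N_\Omega$ be the normal cone of $\Omega$. For $c\in\mathbb R^d$, the *proximal point* $\mathcal P(c)$ is the unique $p\in\Omega$ with
$$\gamma(c-p)\in F(p)+N_\Omega(p).$$
The operator $F+N_\Omega$ is $\mu$-strongly monotone. Hence, for $p=\mathcal P(c)$ and $p'=\mathcal P(c')$,
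$$\langle(c-p)-(c'-p'),\,p-p'\rangle\ge\frac\mu\gamma\|p-p'\|^2. \tag{2}$$
Taking $c'=p'=\omega^*$ gives
$$\|c-p\|\le\|c-\omega^*\|\le\Big(1+\frac\gamma\mu\Big)\|c-p\|,\qquad\|p-\omega^*\|\le\frac{\|c-\omega^*\|}{1+\mu/\gamma}. \tag{3}$$

## B Proof of Theorems

### B.1 Proof of Theorem 1

We treat both cases together.

- In the *general case*, $s=n^{1/4}$ and $\rho=n^{-1/4}$.
- In the *monotone case*, $s=n^{1/2}$ and $\rho=1$.

Set $\ell=L/(6s)$ and $T=2N+1$. Let $q\in(0,1)$ solve $q^{-1}-q=\mu/\ell$. We write $\mathbb E_i$ for the average over $i\in[n]$.

**The gadget.** The vectors in (1) satisfy
$$\mathbb E_ia_i=\mathbb E_ib_i=u,\qquad\mathbb E_i\,a_ib_i^\top=I,\qquad\langle a_i,b_j\rangle=n\mathbf 1[i=j],$$
$$\|a_i\|^2=1+(n-1)\rho^2,\qquad\mathbb E_i\langle b_i,y\rangle^2=\|\Lambda^{-1}y\|^2\le\rho^{-2}\|y\|^2. \tag{4}$$
Define the carrying map $C_i=(nI-a_ib_i^\top)/(n-1)$. Then $\mathbb E_iC_i=I$ and $C_ia_i=0$, while $C_ia_j=\frac n{n-1}a_j$ for $j\ne i$. By (4),
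$$\mathbb E_i\|C_iy\|^2\le\frac{n^2-2n+\rho^{-2}+n-1}{(n-1)^2}\|y\|^2\le\frac{n^2}{(n-1)^2}\|y\|^2\le2\|y\|^2. \tag{5}$$

**The chain.** Let
$$\mathcal E=X_0\oplus Y_0\oplus Z_0\oplus X_1\oplus\dots\oplus Z_{T-1}\oplus X_T,\qquad X_k=\mathbb R,\quad Y_k=Z_k=\mathbb R^n .$$
The linear map $S_i$ vanishes on $X_T$ and sends every other layer to the next one:
$$x\in X_k\mapsto xa_i\in Y_k,\qquad y\in Y_k\mapsto C_iy\in Z_k,\qquad z\in Z_k\mapsto\langle b_i,z\rangle\in X_{k+1}.$$
Its mean $S=\mathbb E_iS_i$ acts on these layers by $u$, $I$ and $u^\top$, so $\|S\|\le1$.

Let $v_{3k}$ be the vector $1\in X_k$. Let $v_{3k+1}$ and $v_{3k+2}$ be the copies of $u$ in $Y_k$ and $Z_k$. Then $Sv_j=v_{j+1}$ and $S^\top v_{j+1}=v_j$ for $j<3T$, and $Sv_{3T}=S^\top v_0=0$.

Let $\Pi$ be the orthogonal projection onto $X_T$. Put $B_i=S^\top$ in the general case and $B_i=S_i^\top$ in the monotone case. Define
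$$A_i=\mu I+\ell(B_i-S_i+q\Pi),\qquad F_i(\omega)=A_i\omega-\frac\ell qv_0 .$$

**The assumptions hold.** The mean of the $A_i$ is $\mu I+\ell(S^\top-S+q\Pi)$, so $F$ is $\mu$-strongly monotone. In the monotone case $B_i-S_i$ is skew-symmetric, so each $F_i$ is monotone too.

In the general case, (4) and (5) give $\mathbb E_i\|S_i\omega\|^2\le2s^2\|\omega\|^2$. By Minkowski's inequality, the mean-square Lipschitz constant is at most $\mu+\ell(\sqrt2s+2)$.

In the monotone case, $a_i=b_i$ and $C_i$ is symmetric. Both $\mathbb E_i\|S_i\omega\|^2$ and $\mathbb E_i\|S_i^\top\omega\|^2$ are then at most $s^2\|\omega\|^2$, and the constant is at most $\mu+\ell(2s+1)$.

Since $s\ge\sqrt2$ and $\mu\le L/2$, both constants are at most $\mu+3s\ell\le L$.

Assign the layers alternately to players $\theta$ and $\varphi$. The map $B_i-S_i$ exchanges their spaces, and the two diagonal blocks of $A_i$ are symmetric and positive definite. Hence $F_i$ is the operator of a quadratic two-player game.

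**The solution.** The zero of $F$ is $\bar\omega=\sum_{j=0}^{3T}q^jv_j$. Indeed, for $1\le j\le3T$, the coefficient of $v_j$ in $F(\bar\omega)$ is
$$\mu q^j+\ell(q^{j+1}-q^{j-1})=0,$$
where $\Pi$ supplies the term $q^{j+1}$ when $j=3T$. The coefficient of $v_0$ is $\mu+\ell q-\ell/q=0$.

Let $\mathcal G_k$ be the sum of all layers up to and including $X_k$. Put $x=q^{6N+2}$ and $y=q^{6T+2}\le x^2$. The equation $2\sinh(\ln(1/q))=\mu/\ell$ gives $\ln(1/q)\le3s/\kappa$. Therefore
$$\frac{\operatorname{dist}(\bar\omega,\mathcal G_N)^2}{\|\bar\omega\|^2}=\frac{x-y}{1-y}\ge\frac{x}{1+x}\ge\frac12\exp\Big(-\frac{24sN}\kappa\Big). \tag{6}$$

**What a pass can reach.** For $k<T$ and $I\subseteq J\subseteq[n]$, define
$$\mathcal H_k(I,J)=\mathcal G_k\oplus\operatorname{span}\{a_j:j\in J\}\oplus\operatorname{span}\{a_j:j\in I\}\ \subseteq\ \mathcal G_k\oplus Y_k\oplus Z_k .$$

**Lemma 2.** *If $i\notin I$, then $A_i\,\mathcal H_k(I,J)\subseteq\mathcal H_k(J\setminus\{i\},J\cup\{i\})$.*

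*Proof.* The right side contains $\mathcal H_k(I,J)$, on which $\Pi$ vanishes. It remains to check $S_i$ and $B_i$.

The map $S_i$ sends the layers before $X_k$ into $\mathcal G_k$, and sends $X_k$ to multiples of $a_i\in Y_k$. It sends $a_j\in Y_k$ to a multiple of $a_j\in Z_k$, and this multiple is zero if $j=i$. It sends $a_j\in Z_k$ to zero for $j\in I$, because $i\notin I$.

The map $B_i$ sends $\mathcal G_k\oplus Y_k$ into $\mathcal G_k$. In both cases it sends $a_j\in Z_k$ to a multiple of $a_j\in Y_k$. ∎

Consider the visit to $i$ in pass $k+1$, and let $I$ be the set of samples visited earlier in that pass. Associate with this visit the subspace
$$\mathcal H=\mathcal H_k(I,I\cup\{i\}).$$
Since $i\notin I$, Lemma 2 shows that $\mathcal H$ is invariant under $A_i$. These subspaces increase from one visit to the next, including across passes. They all contain $v_0$, and during the first $N$ passes they all lie in $\mathcal G_N$.

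**Arbitrary methods.** A method may query outside these subspaces. We make such queries useless by hiding the chain among many copies.

Let $D=\dim\mathcal E$ and $K=2D(Q+1)$. We work in the space of $D\times K$ matrices with the Frobenius norm, where $A_i$ acts by left multiplication. Each player owns the rows of its layers. Fix a unit vector $\xi\in\mathbb R^K$. Let $U=U_\theta\oplus U_\varphi$, where the two factors are independent Haar orthogonal maps on the players' spaces. Define
$$F_i^U(\omega)=U\Big(A_iU^{-1}\omega-\frac\ell qv_0\xi^\top\Big).$$
This is a quadratic two-player game that satisfies the same assumptions. Its solution is $\omega^*=U(\bar\omega\xi^\top)$.

We reveal $U$ gradually. At each moment it is known on a subspace $V=V_\theta\oplus V_\varphi$. Conditionally on all that has been revealed and on the method's randomness, its two factors are independent and uniform among their orthogonal extensions. By invariance of Haar measure, this remains true after revealing the image or preimage of a vector that lies in one player's space and is determined by the past.

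Start with $V=\operatorname{span}\{v_0\xi^\top\}$. Let $\Gamma_1,\dots,\Gamma_{Q+1}$ be independent standard Gaussian $D\times K$ matrices. Process the $j$-th query $(i,\omega)$ in two steps.

1. Reveal the preimages of both players' parts of $\omega$. If the $\theta$-part has a nonzero component orthogonal to $UV_\theta$, the preimage of that component has a uniform direction orthogonal to $V_\theta$. Generate this direction by projecting the $\theta$-part of $\Gamma_j$ orthogonally to $V_\theta$. Do the same for $\varphi$.
2. Reveal the images of both players' parts of $A_iU^{-1}\omega$. This determines the answer.

Finally, apply step 1 to the output $\hat\omega$, using $\Gamma_{Q+1}$.

Let $W\subseteq\mathbb R^K$ be the span of all rows of all the $\Gamma_j$. We claim that, throughout the visit with subspace $\mathcal H$,
$$V\subseteq\{h\xi^\top+M:\ h\in\mathcal H,\ \text{every row of }M\text{ lies in }W\}. \tag{7}$$
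The right side is a subspace that contains $v_0\xi^\top$ and every $\Gamma_j$. It is closed under taking a player's part and under multiplication by $A_i$. Both steps therefore preserve (7). Since the subspaces $\mathcal H$ increase, the claim follows by induction.

Consequently $U^{-1}\hat\omega=h\xi^\top+M$, with $h\in\mathcal G_N$ and the rows of $M$ in $W$. Multiplying on the right by the projection $P_{W^\perp}$ removes $M$ and does not increase the norm. Thus
$$\|\hat\omega-\omega^*\|\ge\|h-\bar\omega\|\,\|P_{W^\perp}\xi\|\ge\operatorname{dist}(\bar\omega,\mathcal G_N)\,\|P_{W^\perp}\xi\| .$$
The subspace $W$ is uniformly distributed with dimension $K/2$, so $\mathbb E\|P_{W^\perp}\xi\|^2=1/2$. With (6) and $\|\omega^*\|=\|\bar\omega\|$, this proves the bound on average over $U$. It therefore holds for some fixed $U$. ∎

**Remark (mini-batches).** The proof also allows a visit to be a mini-batch $\mathcal B$ queried in two rounds, as in extragradient. Within a round, perform step 1 for all queries before step 2. By Lemma 2, the first round leads from $\mathcal H_k(I,I)$ into $\mathcal H_k(I,I\cup\mathcal B)$, and the second into $\mathcal H_k(I\cup\mathcal B,I\cup\mathcal B)$.

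### B.2 Proof of Theorem 2

**One epoch.** Consider an epoch with center $c$ in place of $\omega_k$ and with snapshot $w$. Condition on everything that precedes it. Let $p=\mathcal P(c)$ and $\delta_t=z_t-p$, and define
$$g_t=F_{i_t}(z_t)-F_{i_t}(p),\qquad\zeta_i=F_i(p)-F_i(w)-F(p)+F(w).$$
Then $d_t-F(p)=g_t+\zeta_{i_t}$. The vectors $\zeta_i$ are fixed, have mean zero, and satisfy $\frac1n\sum_i\|\zeta_i\|^2\le L^2\|\delta_0\|^2$. Write $\mathbb E_t$ for the expectation given $i_0,\dots,i_{t-1}$.

**Lemma 3.** *Suppose that, for every $t<m$,*
$$\mathbb E_t\|g_t\|^2\le2L^2\|\delta_t\|^2,\qquad\mathbb E_t\|\zeta_{i_t}\|^2\le2L^2\|\delta_0\|^2, \tag{8}$$
$$\langle\mathbb E_tg_t,\delta_t\rangle\ge-\frac{2L}{\sqrt m}\|\delta_t\|^2, \tag{9}$$
$$\mathbb E\|\mathbb E_t\zeta_{i_t}\|^2\le\frac{2L^2}m\|\delta_0\|^2. \tag{10}$$
*Then $\mathbb E\|z_m-p\|^2\le\frac1{28}\|w-p\|^2$.*

*Proof.* Let $x=\eta\gamma=200/m$. The definition of $p$ gives $p=P_\Omega\big((p-\eta F(p)+xc)/(1+x)\big)$. Since $P_\Omega$ is nonexpansive,
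$$(1+x)^2\|\delta_{t+1}\|^2\le\|\delta_t\|^2-2\eta\langle g_t+\zeta_{i_t},\delta_t\rangle+2\eta^2\|g_t\|^2+2\eta^2\|\zeta_{i_t}\|^2 .$$
Young's inequality gives
$$-2\eta\langle\mathbb E_t\zeta_{i_t},\delta_t\rangle\le\frac2m\|\delta_t\|^2+\frac{m\eta^2}2\|\mathbb E_t\zeta_{i_t}\|^2 .$$
Put $E_t=\mathbb E\|\delta_t\|^2$. Using (8)–(10) and $\eta^2L^2=1/m$, we obtain
$$(1+x)^2E_{t+1}\le\Big(1+\frac{10}m\Big)E_t+\frac5mE_0 .$$
Hence $E_{t+1}\le(E_t+5E_0/m)/(1+x)$, and
$$E_m\le\Big((1+x)^{-m}+\frac5{mx}\Big)E_0\le\Big(\frac1{201}+\frac1{40}\Big)E_0\le\frac{E_0}{28}.\qquad∎$$

**Checking the conditions.** In setting (d), the sampling is unbiased and (8)–(10) follow from Assumption 1.

In the other settings $t<m\le n/2$, and $i_t$ is uniform among the unused indices. Lemma 1(1) gives (8), and Lemma 1(4) gives (10).

In setting (b), monotonicity of $F_{i_t}$ gives (9). For (a) and (c), apply Lemma 1 to $y_i=F_i(z_t)-F_i(p)$ with $\sigma=L\|\delta_t\|$. Here $\mathbb E_tg_t=\tilde y$, and $\langle\bar y,\delta_t\rangle\ge0$ because $F$ is monotone.

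- In (a), $tm\le n$, so part 2 gives $\|\tilde y-\bar y\|\le\sigma\sqrt{2/m}$.
- In (c), $t\sqrt m\le n$, so part 3 gives $\|\tilde y-\bar y\|\le2\sigma/\sqrt m$.

Either bound implies (9).

**The outer iteration.** Define
$$p_k=\mathcal P(\omega_k),\qquad r_k=\omega_k-p_k,\qquad h_k=w_k-p_k,\qquad e_k=\omega_{k+1}-p_k .$$
Lemma 3 states that $\mathbb E\|e_k\|^2\le\frac1{28}\mathbb E\|h_k\|^2$. With $\Delta_k=r_{k+1}-r_k$, the definitions give
$$p_{k+1}-p_k=e_k-r_{k+1},\qquad h_{k+1}=\Delta_k+e_k .$$
The second identity is where the extrapolation is used.

Since $\alpha=\min\{1,\mu/\gamma\}$, inequality (2) yields
$$2\langle\Delta_k,e_k-r_{k+1}\rangle\ge2\alpha\|r_{k+1}-e_k\|^2\ge\alpha\|r_{k+1}\|^2-2\|e_k\|^2 .$$
Substituting $2\langle\Delta_k,r_{k+1}\rangle=\|r_{k+1}\|^2-\|r_k\|^2+\|\Delta_k\|^2$ gives
$$(1+\alpha)\|r_{k+1}\|^2+\|\Delta_k\|^2-2\langle\Delta_k,e_k\rangle\le\|r_k\|^2+2\|e_k\|^2 .$$
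Moreover,
$$\|\Delta_k\|^2-2\langle\Delta_k,e_k\rangle=\|h_{k+1}\|^2-4\langle h_{k+1},e_k\rangle+3\|e_k\|^2\ge\tfrac12\|h_{k+1}\|^2-5\|e_k\|^2 .$$
Therefore
$$(1+\alpha)\|r_{k+1}\|^2+\tfrac12\|h_{k+1}\|^2\le\|r_k\|^2+7\|e_k\|^2 .$$

Let $\Phi_k=\mathbb E\big[\|r_k\|^2+\frac14\|h_k\|^2\big]$. Taking expectations and using $\alpha\le1$ gives $(1+\alpha)\Phi_{k+1}\le\Phi_k$.

Since $h_0=r_0$, (3) gives $\Phi_0\le\frac54\|\omega_0-\omega^*\|^2$. It also gives $\mathbb E\|\omega_k-\omega^*\|^2\le(1+\gamma/\mu)^2\Phi_k$. These three bounds prove the theorem. ∎

### B.3 Proof of Corollary 2

For the lower bound, consider a method with at most $N\ge1$ passes. Apply Theorem 1 with $\mu=L/(24sN)$, scaling the constant term so that $\|\omega^*\|=R$. Strong monotonicity gives $\|F(\hat\omega)\|\ge\mu\|\hat\omega-\omega^*\|$. Hence
$$\mathbb E\|F(\hat\omega)\|^2\ge\frac{\mu^2R^2}{4e}>\Big(\frac{LR}{80sN}\Big)^2 .$$

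For the upper bound, add $\lambda(\omega-\omega_0)$ to every $F_i$, with $\lambda=\tau/(2R)$. The new problem has condition number at most $1+2LR/\tau$, and Assumption 2 is preserved. By monotonicity, its solution $\omega_\lambda$ satisfies $\|\omega_\lambda-\omega_0\|\le R$, so $\|F(\omega_\lambda)\|\le\tau/2$. Theorem 2 reaches root-mean-square distance $\tau/(2L)$ from $\omega_\lambda$ within the stated number of passes. Since $F$ is $L$-Lipschitz, this suffices. ∎

### B.4 Proof of Theorem 3

Let $M\ge1$ be an integer to be chosen below. Suppose first that $n\ge2M$, and set $m=\lfloor\sqrt{n/(2M)}\rfloor$. Take $\eta$ and $\gamma$ as in Alg. 1, and let $\alpha=\min\{1,\mu/\gamma\}$.

**An accurate proximal point.** Given a center $c$, run $M$ epochs with that center on consecutive disjoint segments of length $m$ of the permutation $\pi$. The first snapshot is $c$. Each later snapshot is the output of the preceding epoch. Call the result $\hat{\mathcal P}(c)$. Computing it takes $2M$ passes.

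Suppose that $c$ is independent of $\pi$. The full operator values do not depend on the order, so each sampled index is uniform among the unused ones, given the past. At any time at most $t\le Mm$ indices have been used, and $tm\le Mm^2\le n/2$. Lemma 1(1) therefore gives (8). Lemma 1(2), applied to $F_i(z_t)-F_i(p)$ and to $\zeta_i$, gives (9) and (10). By Lemma 3 and (3),
$$\mathbb E\big[\|\hat{\mathcal P}(c)-\mathcal P(c)\|\ \big|\ c\big]\le5^{-M}\|c-\omega^*\|. \tag{11}$$

**Rounding.** Set
$$\nu=\frac{\alpha\sqrt\epsilon R}{2\sqrt d},\qquad\bar k=\Big\lceil\frac2\alpha\ln\frac2{\sqrt\epsilon}\Big\rceil .$$
Let $\mathcal R_k$ round to the nearest point of a uniformly shifted copy of $\nu\mathbb Z^d$. The shifts are independent of each other and of $\pi$. The method computes $c_{k+1}=\mathcal R_k(\hat{\mathcal P}(c_k))$ from $c_0=\omega_0$, and returns $P_\Omega(c_{\bar k})$.

Compare it with the ideal sequence $\tilde c_{k+1}=\mathcal R_k(\mathcal P(\tilde c_k))$, $\tilde c_0=\omega_0$, which is independent of $\pi$. Rounding moves a point by at most $\nu\sqrt d/2$, so (3) gives
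$$\|\tilde c_k-\omega^*\|\le(1+\alpha)^{-k}R+\frac{\nu\sqrt d}\alpha .$$
This is at most $2R$ for all $k$, and at most $\sqrt\epsilon R$ for $k=\bar k$.

Two points $y,y'$ chosen independently of a shift are rounded differently with probability at most $\|y-y'\|_1/\nu\le\sqrt d\,\|y-y'\|/\nu$. By (11) and a union bound, the probability that $\mathcal R_k(\hat{\mathcal P}(\tilde c_k))\ne\mathcal R_k(\mathcal P(\tilde c_k))$ for some $k<\bar k$ is at most
$$\frac{4d\,\bar k\,5^{-M}}{\alpha\sqrt\epsilon}.$$
Outside this event, $c_k=\tilde c_k$ for all $k\le\bar k$ by induction, and the output has the required accuracy.

**Cost.** For every $m\ge1$ we have $\alpha\ge1/(200\kappa)$. Thus some $M=O(\ln\frac{d\kappa}{\epsilon\beta})$ makes the failure probability at most $\beta$. The number of passes is
$$2M\bar k=O\Big(M\big(1+\kappa(M/n)^{1/4}\big)\ln\frac1\epsilon\Big),$$
which is within the claimed bound.

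If $n<2M$, take $m=1$ and replace each sampled operator by $F$, computed with a full pass. Conditions (8)–(10) hold directly. The same argument uses $O(M\kappa\ln(1/\epsilon))$ passes, which is again within the bound because $2M/n>1$. ∎
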